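# Estimating In-Band Frequency Dominance to Fixed Accuracy Takes Θ(log log B) Causal Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—A compressive sensing device can skip reconstruction when one Discrete Cosine Transform (DCT) coefficient dominates a band of interest. This work asks how many samples are needed to measure that dominance if the sampling times may depend on earlier readings. We consider arbitrary signals in $[-1,1]^N$, a band of $B\le N/2$ bins, a fixed leakage tolerance, and a fixed, sufficiently small additive error $\varepsilon$ on normalized coefficients. The optimal number of samples is $\Theta(\log B)$ for a schedule chosen in advance, $\Theta((\log B)^{1/r})$ for any fixed number $r$ of rounds, and $\Theta(\log\log B)$ with full adaptivity. The last bound is attained by a causal sampler, which passes over the signal once and assumes no stationarity. We also study whether the strongest coefficient lies in the band, given a margin $\varepsilon$. For $\log B\ge\varepsilon^{-3}$ this takes $\Theta(\varepsilon^{-2}\log\log B)$ adaptive samples, and two passes suffice.**

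***Index Terms*—Adaptive sampling, Frequency estimation, Discrete cosine transforms, Noisy search, Communication complexity**

## I. Introduction

In a pulse oximeter every sample costs a flash of an LED, and reconstructing the signal from a few samples costs further power. The system of [1] avoids reconstruction when it can. It computes a partial DCT from random samples, estimates how far the highest peak in the cardiac band stands above the rest of that band, and reconstructs only if this *dominance degree* is small.

The sampling times in [1] are drawn in advance. A sensor could instead choose its next flash from what it has already seen. Does this make the dominance degree cheaper to measure?

There are reasons to expect that it does not. Locating a peak among $B$ bins takes $\Omega(\log B)$ samples even adaptively. A sensor also cannot return to an earlier time, and a component that it has just noticed may fade or reverse its sign.

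We show that at fixed accuracy adaptivity nevertheless gives an exponential saving, from $\Theta(\log B)$ samples to $\Theta(\log\log B)$, and that causality costs only a constant factor. We also find the order of the cost for every fixed number of rounds. These statements concern bounded signals, bands covering at most half of the spectrum, and a fixed leakage tolerance. The constants depend on the accuracy, which must be sufficiently small for the lower bounds.

The cost comes from the edges of the band. A peak just outside must be ignored, while a peak just inside must be counted. Our sampler gives each strong component a short label without finding its frequency. It then searches for the *order of magnitude* of the distance from that component to the edge, which has only $\log B$ possible values. The search needs only the total amplitude of the component over the remaining time to be large.

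Section II reviews earlier work. Section III states the results, develops two sampling tools, and proves the lower bounds. Section IV constructs the samplers and discusses their limits.

## II. Background and Related Works

### A. Fourier Sampling

The analysis in [1] compares two partial DCT coefficients using Cantelli's inequality. Hoeffding's inequality and a union bound show that the same estimator gives all $B$ normalized coefficients to error $\varepsilon$ from $O(\varepsilon^{-2}\log B)$ random samples. Correlation estimates of a single tone from random samples are analyzed in [2].

For recovering $s$ Fourier coefficients, Hassanieh et al. [3] proved that adaptive algorithms need $\Omega(s\log(N/s)/\log\log N)$ samples. Cevher et al. [4] showed that adaptivity helps for block-sparse spectra. Their algorithm first finds where the energy lies in time and then samples there, and its cost keeps a $\log N$ term. Doubly logarithmic recovery is possible with general adaptive linear measurements [5], which time samples do not provide. We know of no earlier doubly logarithmic bound, causal or otherwise, for the band problems studied here.

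### B. Implicit Frequencies and Noisy Search

Handling a large Fourier coefficient without naming its frequency is an established idea. It builds on Goldreich and Levin [6] and has been developed over $\mathbb F_2^n$ [7], [8] and over groups of bounded exponent [9]. Lemma 1 is a version for cyclic groups, proved with the usual fourth-moment argument [10].

Searching with weighted medians and multiplicative updates is also classical [11]–[13]. In the standard models, each answer is biased toward the truth. Here the bias is the local amplitude of a component, which may be zero or negative for long periods. Lemma 3 handles this with a second statistic that collects the amplitude the search does not use.

### C. The Greater-Than Problem

Alice holds $X$ and Bob holds $Y$, both $\nu$-bit integers, and they must decide whether $X\ge Y$. Searching for the first differing bit takes $O(\log\nu)$ bits of communication [14]. This protocol suggested our search over scales. We use two known lower bounds.

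**Fact 1** (cf. [15]). *Let $X$ be uniform. Suppose that a random variable $Z$ allows one to decide whether $X\ge Y$ with error at most $1/3$, for all values of $X$ and $Y$. Then $I(X;Z)=\Omega(\nu)$.*

Indeed, each bit of $X$ is determined by one comparison once the higher bits are known. Fano's inequality and the chain rule give the bound.

**Fact 2** ([16, Result 3]). *A public-coin protocol with $r$ messages and error at most $1/3$ needs $\Omega(\nu^{1/r}/r^2)$ bits.*

### D. DCT Basis

For $x\in[-1,1]^N$ and $0\le k<N$, put

$$c_k=\frac1N\sum_{j=0}^{N-1}x_j\cos(k\xi_j),\qquad \xi_j=\frac{\pi(2j+1)}{2N}.$$

For $k\ge1$, the orthonormal coefficient used in [1] is $\sqrt{2N}\,c_k$.

Let $n=2N$ and $e(u)=e^{2\pi iu}$. For a function $f$ on $\mathbb Z_n$, let $\hat f(k)=\frac1n\sum_a f(a)e(-ka/n)$. Define the even extension of $x$ by $y(j)=y(-1-j)=x_j$. Reading one value of $y$ costs one sample of $x$. Write $y_W$ for $y$ set to zero outside $W$. Then $\hat y(N)=0$, and for $0\le k<N$,

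$$|c_k|=|\hat y(\pm k)|\le 2\,|\hat y_{[0,N)}(\pm k)|.\tag{1}$$

## III. Theory

### A. Signal and Sampling Model

The band is $R=\{k_1,\dots,k_2\}\subseteq\{1,\dots,N-1\}$. It has $B$ bins, with $4\le B\le N/2$. Put $\ell=\log_2B$.

**Definition 1.** *For an integer tolerance $0\le\beta\le B$, the dominance degree is*

$$M=\max_{k\in R}\Big(|c_k|-\max_{k'\in R,\ |k'-k|>\beta}|c_{k'}|\Big),\tag{2}$$

*where an empty maximum is zero. Dominance estimation asks for $M$ within $\pm\varepsilon$.*

This adapts Definition 2 of [1]. We compare magnitudes, and we omit the requirement that $k$ be largest within its tolerance range, which would make $M$ discontinuous. Changing every magnitude by at most $u$ changes (2) by at most $2u$.

**Definition 2.** *In the band test, $\max_{k\in R}|c_k|$ and $\max_{k\notin R}|c_k|$ are promised to differ by at least $\varepsilon$. The task is to say which is larger.*

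A sampler is randomized and must succeed with probability at least $0.9$ on every admissible signal. We count its samples in the worst case.

- An *adaptive* sampler may choose each time using all earlier readings.
- An *$r$-round* sampler reads $r$ batches, each chosen using the earlier batches.
- A *causal* sampler visits $j=0,\dots,N-1$ once, in order, and decides on the spot whether to read $x_j$.

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $4\le B\le N/2$.*

*(a) A causal sampler solves dominance estimation with*
$$O\big(\varepsilon^{-4}\log^2(1/\varepsilon)\log(\ell/\varepsilon)+\varepsilon^{-2}\log(\beta+1)\big)\ \text{samples.}$$

*(b) An $r$-round sampler solves it with*
$$O\big(r\varepsilon^{-4}\ell^{1/r}\log(r/\varepsilon)+\varepsilon^{-2}\log(\beta+1)\big)\ \text{samples.}$$

*(c) The band test can be solved with $O(\varepsilon^{-2}\log(\ell/\varepsilon))$ samples in two causal passes, or with $O(\varepsilon^{-2}\log(B/\varepsilon))$ samples in one round.*

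**Theorem 2.** *There is an absolute $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $\varepsilon^{-3}\le B\le N/2$, each of the two tasks needs*

*(a) $\Omega(\varepsilon^{-2}\ell)$ samples in one round;*

*(b) $\Omega(\ell^{1/r}/r^3)$ samples in $r$ rounds;*

*(c) $\Omega(\varepsilon^{-2}\log\ell)$ adaptive samples, provided $\ell\ge\varepsilon^{-3}$.*

Table I collects the matching bounds. They hold for every $N\ge2B$ and every position of the band.

**TABLE I: Optimal number of samples, $\varepsilon\le\varepsilon_0$**

| Task | Sampler | Samples | Conditions |
|---|---|---|---|
| Either task | one round | $\Theta(\varepsilon^{-2}\log B)$ | $B\ge\varepsilon^{-3}$ |
| Dominance | $r$ rounds | $\Theta((\log B)^{1/r})$ | $\varepsilon,\beta,r$ fixed |
| Dominance | causal or adaptive | $\Theta(\log\log B)$ | $\varepsilon,\beta$ fixed |
| Band test | adaptive | $\Theta(\varepsilon^{-2}\log\log B)$ | $\ell\ge\varepsilon^{-3}$ |

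### B. Frequency Labels

We first replace the $n$ frequencies by a small set of labels. Each label behaves like a single frequency multiplied by a gain.

**Lemma 1.** *Let $m\ge1$ and $0<\eta<1$. There are a box $\Omega\subset\mathbb Z^4$, a set $\Theta\subset(\mathbb R/\mathbb Z)^4$ containing $0$ with*
$$\log|\Theta|=O\big(\log(2m(\beta+1)/\eta)\big),$$
*and a random map $\varphi:\Omega\to\mathbb Z_n$ with the following property. Fix any family $\mathcal F$ of at most $m$ complex functions on $\mathbb Z_n$ bounded by $1$. With probability at least $0.99$, every $\theta\in\Theta$ has a frequency $\kappa(\theta)\in\mathbb Z_n$ and a complex gain $\gamma(\theta)$, with $|\gamma(\theta)|\le1$, such that:*

*(i) $\kappa(0)=0$, $\gamma(0)=1$, and for all $f\in\mathcal F$ and $\theta\in\Theta$,*
$$\big|\mathbb E_{\omega\in\Omega}\,f(\varphi(\omega))e(-\theta\cdot\omega)-\gamma(\theta)\hat f(\kappa(\theta))\big|\le\eta.$$

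*(ii) If $|\hat f(k)|\ge\eta$ for some $f\in\mathcal F$, then $k$ has a label with $|\gamma|\ge1-\eta$.*

*(iii) For labels $\theta,\theta'$ with nonzero gains and $|j|\le\beta$, one can decide whether $\kappa(\theta)-\kappa(\theta')=j$ without sampling.*

*Proof.* Set
$$\delta=\frac{\eta^2}{100m},\quad K=\frac{2m}{\delta^2},\quad S=\frac K\eta,\quad V=\Big\lceil\frac{10^4(\beta+1)K^3}{\eta}\Big\rceil.$$
Let $H$ consist of $0$ and all $k$ with $|\hat f(k)|\ge\delta$ for some $f\in\mathcal F$. By Parseval's identity, $|H|\le K$.

Let $\Omega=\prod_{i}\{0,\dots,L_i-1\}$ with $(L_i)=(V^2,V,V^2,V)$. For independent uniform $a,b,b'\in\mathbb Z_n$, put
$$\varphi(u,v,u',v')=a+(u+vb)+(u'+v'b'),\qquad \theta_k=(k,kb,k,kb')/n.$$
Then $e(k\varphi(\omega)/n)=e(ka/n)e(\theta_k\cdot\omega)$.

Write $\|\cdot\|$ for the distance to the nearest integer. Define $|\theta|_*=\max_iL_i\|\theta^{(i)}\|$, where $\theta^{(i)}$ is the $i$-th coordinate, and $D(\theta)=\mathbb E_\omega e(\theta\cdot\omega)$. Then
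$$|D(\theta)|\le\frac1{2|\theta|_*},\qquad|1-D(\theta)|\le8\pi|\theta|_*.\tag{3}$$
Take $\Theta$ to be the grid of spacing $1/\lceil8\pi V^2/\eta\rceil$.

*Separation.* Let $z\ne0$ in $\mathbb Z_n$. The event $|\theta_z|_*\le4S$ requires $\|z/n\|\le4S/V^2$, so the order $o$ of $z$ must be at least $V^2/(4S)$. Since $zb/n$ is uniform on the multiples of $1/o$, the event has probability at most $8S/V+1/o\le12S/V$. By a union bound, except with probability $0.003$,
$$|\theta_{k-k'-j}|_*>4S\quad\text{for all }k,k'\in H,\ |j|\le\beta\text{ with }k-k'\ne j\text{ in }\mathbb Z_n.\tag{4}$$

*Small coefficients.* For $f\in\mathcal F$, let $\psi$ be $f$ with its frequencies in $H$ removed. Then $|\psi|\le2\sqrt K$ and $\sum_k|\hat\psi(k)|^4\le\delta^2$. The factor $e(-\theta\cdot\omega)$ is a function of $(u,v)$ times a function of $(u',v')$. Two applications of Cauchy–Schwarz remove these two functions and give
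$$\mathbb E_\varphi\sup_\theta\big|\mathbb E_\omega\psi(\varphi(\omega))e(-\theta\cdot\omega)\big|^4\le\mathbb E\,\psi(z)\overline{\psi(z+\Delta)}\,\overline{\psi(z+\Delta')}\,\psi(z+\Delta+\Delta').$$
Here $z,\Delta,\Delta'$ are independent, $z$ is uniform, and $\Delta,\Delta'$ are distributed as $(u_2-u_1)+(v_2-v_1)b$.

The event $v_1=v_2$ has probability $1/V$. Otherwise $(v_2-v_1)b$ is uniform on the multiples of $w=\gcd(v_2-v_1,n)<V$, and $u_2\bmod w$ is within total variation $w/V^2$ of uniform. Thus $\Delta$ is within $2/V$ of uniform.

For uniform $\Delta,\Delta'$ the right side above equals $\sum_k|\hat\psi(k)|^4$. It is therefore at most $\delta^2+128K^2/V\le2\delta^2$. By Markov's inequality, except with probability $32m\delta^2/\eta^4<0.004$, every such $\psi$ contributes at most $\eta/2$ at every $\theta$.

*Assignment.* Suppose $|\theta-\theta_k|_*\le S$ for some $k\in H$. This $k$ is unique by (4), and we set $\kappa(\theta)=k$ and $\gamma(\theta)=e(ka/n)D(\theta_k-\theta)$. If there is no such $k$, set both to zero.

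By (3), the other members of $H$ contribute at most $K/(2S)=\eta/2$, which proves (i). The grid point nearest to $\theta_k$ proves (ii). For (iii), test whether $|\theta-\theta'-\theta_j|_*\le2S$. This test is correct by (4). □

Put $\rho=\varepsilon/120$ and suppose $\eta\le\rho/2$. A *survey* draws $O(\rho^{-2}\log(m|\Theta|))$ independent points $\omega\in\Omega$ and reads $y(\varphi(\omega))$. Let $\tilde y_W(\theta)$ be the empirical mean of $y_W(\varphi(\omega))e(-\theta\cdot\omega)$. By Hoeffding's inequality, with probability at least $0.99$,
$$|\tilde y_W(\theta)-\gamma(\theta)\hat y_W(\kappa(\theta))|\le\rho\quad\text{for all }\theta\in\Theta,\ y_W\in\mathcal F.\tag{5}$$
The survey times are fixed in advance, and $\tilde y_{[0,T)}$ is available at time $T$.

Combining (5) with Lemma 1(ii), every $k$ with $|\hat y_W(k)|\ge\rho$ has a label $\theta^*$ such that
$$|\tilde y_W(\theta^*)|\ge|\hat y_W(k)|-2\rho.\tag{6}$$

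### C. Filtering with One Sample

Let $|d|_n$ be the distance from $d$ to $n\mathbb Z$. For integers $1\le w\le n/2$, let $\Lambda_w(d)=\max(0,1-|d|_n/w)$. An *atom* is a function $k\mapsto\Lambda_w(k-k_0)$ or the constant $1$. A *filter* is a real combination of atoms whose coefficients have absolute sum at most $13$.

**Lemma 2.** *Fix a list of atoms and a list of windows $W\subseteq\mathbb Z_n$ with $|W|/n>\eta$. Add two suitable functions to $\mathcal F$ for each pair of an atom and a window, and assume the conclusion of Lemma 1. Then for any label $\theta$, listed window $W$, and filter $F$ made of listed atoms, one sample of $y$ inside $W$ yields a random number $P$ with*
$$|P|\le13|W|/n,\qquad\big|\mathbb EP-\gamma(\theta)\,\hat y_W(\kappa(\theta))\,F(\kappa(\theta))\big|\le26\eta.$$
*The sampling time does not depend on $\theta$.*

We call $P$ a *probe*.

*Proof.* The triangle $\Lambda_w$ is the normalized autocorrelation of an interval. Its Fourier coefficients are therefore nonnegative and sum to $1$. Hence $\Lambda_w(d)=\mathbb E\,e(d\tau/n)$ for some random lag $\tau$. For the constant atom take $\tau=0$.

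For a single atom $F$, add to $\mathcal F$ the functions
$$f(a)=\mathbb E_\tau\,y_W(a+\tau)e(-k_0\tau/n),\qquad f'(a)=\Pr_\tau(a+\tau\in W).$$
They satisfy $\hat f(k)=\hat y_W(k)F(k)$ and $\hat f'(0)=|W|/n$. Draw $(\omega,\tau)$ conditioned on $\varphi(\omega)+\tau\in W$, and return
$$P=\frac{|W|}n\,y(\varphi(\omega)+\tau)\,e(-k_0\tau/n-\theta\cdot\omega).$$

By Lemma 1(i) at $\theta=0$, the conditioning event has a probability $p$ within $\eta$ of $|W|/n$. Let $G=\mathbb E_\omega f(\varphi(\omega))e(-\theta\cdot\omega)$. Then $|G|\le p$ and $\mathbb EP=G|W|/(np)$, so $|\mathbb EP-G|\le\eta$. Applying Lemma 1(i) to $G$ gives a total error of at most $2\eta$.

For a general filter, choose an atom with probability proportional to its absolute coefficient. Multiply the result by the sign of that coefficient and by the absolute sum of all the coefficients. □

No sample is taken at the base point $\varphi(\omega)$. The lag may therefore be much longer than the window, so a short window can still resolve a single bin.

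### D. The Role of Adaptivity

*Proof of Theorem 2.* Let $\lambda=8\varepsilon\le1/2$. For $1\le k<N$, a *noisy tone* has independent entries $x_j=\pm1$ with mean $\lambda\cos(k\xi_j)$. By orthogonality, $\mathbb Ec_{k'}$ is $4\varepsilon$ for $k'=k$ and zero otherwise.

All coefficients are within $\varepsilon/4$ of their means except with probability $2Ne^{-N\varepsilon^2/32}$. This is below $0.01$, because $N\ge\varepsilon^{-3}$ and $\varepsilon_0$ is small. On that event the band test promise holds, $M\ge3.5\varepsilon$ if $k\in R$, and $M\le\varepsilon/4$ if $k\notin R$. A $Q$-sample algorithm for either task thus decides whether $k\in R$ with error at most $0.11$. We may assume that it never repeats a time.

On one side of $R$ there are at least $(B-1)/2$ further bins of $\{1,\dots,N-1\}$. Put $\nu=\lfloor\log_2(B/4)\rfloor$. For $\nu$-bit integers $X,Y$, set $k=k_1+X-Y$ or $k=k_2-X+Y$, according to that side. Then $k\in R$ exactly when $X\ge Y$. Each angle $k\xi_j$ is the sum of an angle known to Alice and an angle known to Bob. The coins of the sampler are made public.

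*(b)* Suppose the sender knows the angle $u$ and the receiver knows $v$. The sender transmits random signs $s_1,s_2$ with means $\cos u$ and $\sin u$. The receiver draws a sign with mean $\lambda(s_1\cos v-s_2\sin v)$. Its overall mean is $\lambda\cos(u+v)$, so it is a sample of the noisy tone.

One message simulates a whole round. The receiver then sends back the sample values, together with the signs for the next round. This gives $r$ messages of at most $3Q$ bits each, and Fact 2 applies.

*(a)* For one round, let Alice's signs have means $2\lambda\cos u$ and $2\lambda\sin u$. Bob uses the mean $(s_1\cos v-s_2\sin v)/2$. Each transmitted sign has relative entropy at most $4\lambda^2$ from a fair sign. The message and public coins thus carry at most $8\lambda^2Q$ nats about $X$, and Fact 1 applies.

*(c)* We replace interaction by one exponentially longer message, a standard device, while keeping the exponent at $\lambda^2Q$. Run the sampler on fair signs. If it sees the values $z_t$ at times $j_t$, put
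$$\mathcal L_k=\prod_t\big(1+\lambda z_t\cos(k\xi_{j_t})\big).$$
Its acceptance probability on the noisy tone is $\mathbb E[\mathbf 1_{\rm accept}\mathcal L_k]$, and $\mathbb E\mathcal L_k^2\le e^{\lambda^2Q}$.

Generate $\lceil300e^{\lambda^2Q}\rceil$ such runs publicly. By Chebyshev's inequality, the average of $\mathbf 1_{\rm accept}\mathcal L_k$ is within $0.1$ of its mean with probability at least $2/3$. Alice sends her angle for every time in every run, to precision $1/(100Q)$. Each factor of $\mathcal L_k$ is at least $1/2$, so Bob can compute the average within $2\%$. He compares it with $1/2$.

Fact 1 now gives $\nu=O(e^{\lambda^2Q}Q\log 2Q)$. Since $\ell\ge\varepsilon^{-3}$,
$$Q\log2Q=O\big((\lambda^2Q)^{5/4}\varepsilon^{-5/2}\big)=O\big(e^{\lambda^2Q}\ell^{5/6}\big).$$
Thus $\ell^{1/6}=O(e^{2\lambda^2Q})$. For small $\varepsilon_0$ this yields $Q=\Omega(\varepsilon^{-2}\log\ell)$. □

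## IV. Sampler Design

### A. Causal Membership Test

We first decide whether the frequency of a given label lies in $R$. The construction applies to any interval of $B$ residues in $\mathbb Z_n$.

Measure a frequency $k$ from the lower edge by $d=k-k_1+2$, and from the upper edge by $d=k_2+2-k$, both modulo $n$. The *zone* of an edge consists of the frequencies with $2\le d\le5B/2-1$.

Every $k\in R$ has $2\le d\le B+1$ for both edges. Conversely, the two coordinates of any frequency sum to $B+3$ modulo $n$. If the frequency lies in both zones, the sum is exactly $B+3$, because $n\ge4B$. So a frequency in both zones lies in $R$.

For powers of two $h\le B/2$, define the trapezoids
$$\Pi_h(d)=2\Lambda_{2h}(d)-\Lambda_h(d),\qquad g_h(d)=\Pi_h(d-3h).$$
The function $\Pi_h$ equals $1$ for $|d|_n\le h$ and $0$ for $|d|_n\ge2h$. Every $g_h$ vanishes outside the zone. These filters use $O(\ell)$ atoms in all.

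Split the scales into two *ladders*, $1,4,16,\dots$ and $2,8,32,\dots$. Write a ladder as $h_1<\dots<h_L$, where $L\le\ell$. If $k\in R$, then $2h_{i^*}\le d\le4h_{i^*}$ for some index $i^*$ of some ladder. On that ladder,
$$\Pi_{h_i}(d)=\mathbf 1[i>i^*],\qquad g_{h_i}(d)=\mathbf 1[i=i^*].\tag{7}$$

For an integer $q\le N$, cut $[0,N)$ into windows $W_1,\dots,W_q$ at the times $\lfloor tN/q\rfloor$. Then $1/(4q)\le|W_t|/n\le1/q$. Set $\eta=\rho/(26q)$ and $\mu=\rho/338$.

**Algorithm 1: Edge Search**

**Input:** a label, an edge, a ladder, a fourth root of unity $\zeta$, and a window boundary $T$.

1. Set $p_u=1/L$ for $1\le u\le L$.
2. For each window $W_t$ after time $T$, in order:
   - Choose an index $i$ and $s\in[-1,1]$ such that $\sum_up_u\sigma_t(u)=0$, where $\sigma_t(u)$ is $-1$, $s$, $+1$ for $u<i$, $u=i$, $u>i$, respectively.
   - Take a probe $P$ in $W_t$ with filter $1-2\Pi_{h_i}-(1-s)g_{h_i}$. Set $Z_t=q\,\mathrm{Re}(\zeta P)$.
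   - Take a probe $P'$ in $W_t$ with filter $(1-s^2)g_{h_i}$. Set $U_t=q\,\mathrm{Re}(\zeta P')$.
   - Multiply each $p_u$ by $1+\mu Z_t\sigma_t(u)$.
3. Accept if $\sum_tU_t>2\rho q$.

A weighted median $i$ always admits a suitable $s$. The weights stay positive and keep total mass $1$. Both sampling times are fixed when the window opens, so the search is causal.

The *membership test* runs all 16 choices of edge, ladder and $\zeta$ in parallel. It accepts if, for each edge, at least one search accepts.

**Lemma 3.** *Assume the conclusion of Lemma 2. Let $0<\delta\le1/2$ and $q\ge C\rho^{-2}\log(\ell/\delta)$ for a large absolute constant $C$. For a label with frequency $\kappa$ and gain $\gamma$, the membership test uses at most $32q$ samples. With probability at least $1-\delta$:*

*(i) it rejects if $\kappa\notin R$;*

*(ii) it accepts if $\kappa\in R$ and $|\gamma\,\hat y_{[T,N)}(\kappa)|\ge10\rho$.*

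*Proof.* Put $\alpha_t=q\,\mathrm{Re}(\zeta\gamma\,\hat y_{W_t}(\kappa))$. By Lemma 2, $|Z_t|,|U_t|\le13$. The conditional mean of each, given the past, is within $\rho$ of $\alpha_t$ times the value of its filter at $\kappa$.

By Azuma's inequality, with probability at least $1-\delta$ the following holds in all 16 searches. The sum $\sum_tU_t$ is within $\rho q$ of the sum of its conditional means. So is $\sum_t\sigma_t(i^*)Z_t$, whenever $i^*$ is defined.

If $\kappa\notin R$, it lies outside the zone of some edge, where every $g_h$ vanishes. All searches for that edge then have $\sum_tU_t\le2\rho q$. This proves (i).

For (ii), fix an edge and take a ladder satisfying (7). Choose $\zeta$ so that
$$\sum_t\alpha_t\ge10\rho q/\sqrt2>7\rho q.$$
Write $\sigma_t=\sigma_t(i^*)$. By (7), the two filters have the values $\sigma_t$ and $1-\sigma_t^2$ at $\kappa$. Therefore, whatever the sign of $\alpha_t$,
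$$\mathbb E[\sigma_tZ_t+U_t\mid\text{past}]\ge\alpha_t\sigma_t^2+\alpha_t(1-\sigma_t^2)-2\rho=\alpha_t-2\rho.\tag{8}$$

The final weight $p_{i^*}$ is at most $1$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
$$0\ge-\ln L+\mu\sum_t\sigma_tZ_t-169\mu^2q.$$
Hence $\sum_t\sigma_tZ_t\le338\rho^{-1}\ln L+\rho q/2\le\rho q$. Summing (8) and allowing for the two deviations gives
$$\sum_tU_t\ge\sum_t\alpha_t-5\rho q>2\rho q.$$
So some search accepts for each edge. □

The search need not converge, and negative amplitudes may drive it away from $i^*$. By (8), any amplitude that does not raise the weight of $i^*$ goes into the acceptance statistic, and that weight can never exceed $1$.

### B. Dominance Estimation Algorithm

A causal sampler must start each test while enough of the component remains. We therefore monitor running Fourier sums.

Let $J$ be the power of two in $[1/\rho,2/\rho)$, and put
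$$A=\frac{(1+\log_2J)^2}{16\rho^2},\qquad\delta=\frac1{100A}.$$
Take $q=O(\rho^{-2}\log(\ell/\rho))$ to be a multiple of $J$ that satisfies Lemma 3. If $q>N$, read the whole signal instead.

The checkpoints $T_i=\lfloor iN/J\rfloor$ are window boundaries. Write $S_i(k)=\hat y_{[0,T_i)}(k)$, and write $\tilde S_i(\theta)$ for the corresponding survey estimate. Then $S_0=0$ and $|S_i-S_{i-1}|\le\rho$. The family $\mathcal F$ consists of $y$, these prefixes, and the functions of Lemma 2, so $m=O(q\ell)$.

**Algorithm 2: Causal Dominance Estimation**

1. Draw $\varphi$ and the survey times. Read each survey sample when its time arrives.
2. At each checkpoint $T_i$ with $1\le i<J$, scan the labels with $|\tilde S_i(\theta)|\ge5\rho$ in decreasing order of this value. Start a membership test for each label whose frequency has no test yet. Abort if more than $A$ tests are requested.
3. At the end, consider each accepted frequency. Give it the largest value $|\tilde y(\theta)|>\rho$ among its labels, or zero if there is none.
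4. Evaluate (2) with these values, treating all other magnitudes as zero.

*Proof of Theorem 1(a).* Assume the conclusion of Lemma 1 and the estimate (5). Every label compared by the algorithm has an estimate exceeding $\rho$, so its gain is nonzero. Lemma 1(iii) then supplies all the equality tests and all the comparisons with $\beta$ in Steps 2–4. The frequencies themselves are never needed.

*Number of tests.* A tested frequency has $\max_i|S_i(k)|\ge4\rho$. We bound their number by the Rademacher–Menshov argument. Arrange the $J$ blocks between checkpoints in a dyadic tree. Every prefix is a union of at most $1+\log_2J$ nodes $I$. Cauchy–Schwarz, followed by Parseval's identity on each level, gives
$$\sum_k\max_i|S_i(k)|^2\le(1+\log_2J)\sum_I\sum_k|\hat y_I(k)|^2\le(1+\log_2J)^2.$$
So at most $A$ tests start. They use fresh randomness, and all of them satisfy Lemma 3 with probability at least $0.99$. In particular, every accepted frequency lies in $R$.

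*Gain of a tested label.* Suppose that the test for $k$ starts at $T_i$ with a label of gain $\gamma$. By (5), $|\gamma S_i(k)|\ge4\rho$. By the scanning order and (6), $|\gamma S_i(k)|\ge|S_i(k)|-3\rho$. Together these give $|\gamma|\ge4/7>1/2$.

*Timing.* By (6), a frequency with $|S_i(k)|\ge7\rho$ for some $i<J$ has a test by time $T_i$. At the checkpoint where its test starts, we therefore have $|S_{i-1}(k)|<7\rho$ and $|S_i(k)|<8\rho$.

Now let $k\in R$ satisfy $|c_k|\ge56\rho$. By (1), $|S_J(k)|\ge28\rho$, so a test starts at some $T_i$ with $i<J$. For this test,
$$|\gamma\,\hat y_{[T_i,N)}(k)|\ge\tfrac12(28\rho-8\rho)=10\rho,$$
and $k$ is accepted.

*Accuracy and cost.* By (5) and (6), each accepted frequency receives a value within $3\rho$ of $|c_k|$. Every other $k\in R$ has $|c_k|<56\rho$. The output is thus within $112\rho<\varepsilon$ of $M$, with probability at least $0.97$. The tests use at most $32qA$ samples, and the survey uses $O(\varepsilon^{-2}\log(\ell(\beta+1)/\varepsilon))$. □

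### C. Few Rounds and the Band Test

*Proof of Theorem 1(b).* Use the single window $W=\mathbb Z_n$, with $\eta=\rho/26$ and $m=O(\ell)$. Take the survey in the first round. Among the labels with $|\tilde y(\theta)|\ge11\rho$, keep the one with the largest estimate for each frequency.

Every kept label has $|\gamma\hat y(\kappa)|\ge10\rho$, so there are at most $\rho^{-2}$ of them. By (6), every $k$ with $|c_k|\ge13\rho$ is represented. Each kept estimate is within $2\rho$ of $|\hat y(\kappa)|$.

For each kept label, replace Algorithm 1 by the following search. Put $b=\lceil\ell^{1/r}\rceil$ and start with all indices of the ladder.

In round $u$, split the current indices into at most $b$ consecutive blocks of size at most $b^{r-u}$. At the first index $i$ of each block, take $t$ probes with filter $1-2\Pi_{h_i}$ and average $\mathrm{Re}(\zeta P)$. Keep the block at which the cumulative sum of these averages is largest.

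In the last round, also take $t$ probes with filter $g_{h_i}$ at each of the at most $b$ current indices. Accept if their average at the selected index exceeds $2\rho$.

Suppose $\kappa\in R$, and take the right ladder and $\zeta$. By (7), the search probes have mean at least $6\rho$ for $i\le i^*$ and at most $-6\rho$ for $i>i^*$. By Hoeffding's inequality, a block $v$ places from the correct one wins with probability $e^{-\Omega(vt\rho^2)}$. These bounds form a geometric series in $v$. At $i^*$, the final probes have mean at least $6\rho$.

If $\kappa$ lies outside the zone, the final probes have mean at most $\rho$. They are independent of the selection made in the last round.

Thus $t=O(\rho^{-2}\log(2r/\delta))$ gives a membership test with error $\delta$ and $O(rbt)$ samples. Its first-round times do not depend on the label, so they are read together with the survey. Take $\delta=\rho^2/100$ and finish as in Algorithm 2. The stated bound follows because $\log\ell=O(r\ell^{1/r})$. □

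*Proof of Theorem 1(c).* Take a survey with $\beta=0$, including in $\mathcal F$ the functions needed to test both $R$ and $-R$. Choose the label maximizing $|\tilde y(\theta)|$. The promise gives $\max_k|c_k|\ge\varepsilon$, so (5) and (6) imply
$$|\gamma\hat y(\kappa)|\ge\max_k|c_k|-3\rho\ge117\rho.$$
Hence $\kappa=\pm k$ for a bin $k$ on the winning side of Definition 2. It remains to test whether $\kappa\in R\cup(-R)$.

By (1), $|\gamma\hat y_{[0,N)}(\kappa)|\ge10\rho$. Two membership tests with $T=0$ and $\delta=0.01$ therefore decide this in a second pass. As before, we read the whole signal if $q>N$. For one round, use instead the preceding search with $r=1$ and $\delta=0.01$. □

### D. Discussion

The saving concerns the dominance decision and the band test, and it does not extend to reporting the peak bin. Each new sample of a noisy tone carries at most $\lambda^2$ nats about its frequency. By Fano's inequality, identifying the bin takes $\Omega(\varepsilon^{-2}\log B)$ samples even adaptively.

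The dependence on $\varepsilon$ for adaptive dominance estimation remains open. For large $B$, the factor multiplying $\log\log B$ lies between $\varepsilon^{-2}$ and $\varepsilon^{-4}\log^2(1/\varepsilon)$, up to constants. Our sampler searches separately for each strong component, and we do not know whether these searches can share most of their samples.

The results are asymptotic and the constants are large. We report no experiments and claim no gain for the 1024-point segments used in [1].

## V. Conclusions

For bounded signals, bands of $B\le N/2$ bins, a fixed tolerance and a fixed small error, the dominance degree costs $\Theta((\log B)^{1/r})$ samples in any fixed number $r$ of rounds. With full adaptivity it costs $\Theta(\log\log B)$ samples, and a single causal pass attains this bound. The random sampling of [1] is therefore optimal in order among schedules fixed in advance, while a sensor that reacts to its readings needs exponentially fewer samples as the band grows.
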